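# Correction equations in the Jacobi-Davidson method for arbitrary search subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Genseberger and Sleijpen compared the standard Jacobi-Davidson correction equation with a variant posed on the orthogonal complement of the search subspace. They proved that, barring stagnation, the exact solutions expand a Krylov subspace in the same way. We extend their theorem to arbitrary search subspaces, assuming that the Ritz value is not an eigenvalue of the matrix. The governing quantity is the rank $d$ of the residual matrix. Barring stagnation, the largest part of the search subspace that can be projected out without creating new expansions has codimension $d-1$. If the Ritz value is simple and the variant is uniquely solvable, a modification of rank $d-1$ of its projector restores the standard expansion. This rank is minimal among modifications that depend only on the action of the matrix on the search subspace.

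We also prove two converses. Among the subspaces of $\mathbb C^n$ of any dimension from $2$ to $n-2$, the unmodified equations agree only on a null set, unless the matrix satisfies a quadratic equation. For every Hermitian matrix with simple eigenvalues, and for almost every complex matrix, almost every start with $k\ge2$ vectors makes the exact solutions disagree at every step. This holds for any choice of Ritz pairs and any restarts with Ritz vectors, as long as the dimension stays between $k$ and $n-k$.

**Keywords:** Eigenvalues and eigenvectors, Jacobi-Davidson method, correction equation, Krylov subspace

**AMS subject classification:** 65F15, 15A18

## 1 Introduction

A subspace method for the $n$-dimensional eigenvalue problem
$$Ax=\lambda x \tag{1}$$
alternates between extracting an approximate eigenpair from a search subspace $\mathcal V$ and enlarging $\mathcal V$. Let $m=\dim\mathcal V$, and let $(\theta,u)$ be a Ritz pair with $\|u\|=1$ and residual $r=Au-\theta u$. The Jacobi-Davidson method [11] enlarges $\mathcal V$ by a solution of
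$$(I-uu^*)(A-\theta I)t=-r,\qquad t\perp u. \tag{2}$$
With $P$ the orthogonal projector onto $\mathcal V$, Genseberger and Sleijpen [5] studied the alternative
$$(I-P)(A-\theta I)t=-r,\qquad t\perp\mathcal V, \tag{3}$$
which may be better conditioned. We follow them in calling the two methods JD and JDV, and the exact solutions $t_{\rm JD}$ and $t_{\rm JDV}$.

Both vectors solve the "in between" equation, which has the projector of (3) and the constraint of (2). The main theorem of [5] says that all solutions of this equation lie in $\operatorname{span}(\mathcal V,t_{\rm JDV})$ precisely when $\mathcal V$ has Krylov structure, and that a JD step preserves this structure. Hence exact JD and exact JDV coincide after a start with one vector, as long as JD expands. For other subspaces, [5, Th. 2] gives a necessary condition for agreement, which is void if $A$ is non-singular and $m>n/2$.

Wu and Pang [14] characterized solvability and stagnation for (2), (3) and the equations between them. Brandts and Reis da Silva [2, §2.5] point out that (2) and (3) generally give different expansions. Huang [6] projects against those Ritz vectors that are already accurate, so that the term neglected in passing from (2) to the new equation is small. We are not aware of an exact counterpart of the theorem of [5] for general subspaces, or of a converse that covers a whole run.

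We supply both, in terms of the rank $d$ of $(I-P)AP$.

- Theorem 1 determines the span of the expansions for every search subspace and every intermediate projection. The theorem of [5] corresponds to $d=1$.
- Theorem 2 gives, for a simple Ritz value, equations on $\mathcal V^\perp$ that reproduce JD. If (3) is uniquely solvable, one of them differs from (3) by a change of rank $d-1$ in the projector, and this rank is optimal.
- Theorem 3 shows that, for $2\le m\le n-2$, JD and JDV agree on more than a null set of complex subspaces only if $A$ satisfies a quadratic equation.
- Theorem 4 is a converse for whole runs. For Hermitian matrices with simple eigenvalues and for almost all complex matrices, almost every start with $k\ge2$ vectors keeps $d=k$ while $k\le m\le n-k$, and the two corrections never agree there.

The last result does not follow from Theorem 3, because the larger subspaces built by an exact process have small residual rank and are far from generic. Its proof rests on the fact that exact steps can be reversed, up to finitely many choices.

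Several ingredients are known. The residual matrix measures the departure from Krylov structure in [12], and its rank appears in the study of optimal expansions [7]. Preservation of Krylov structure under shift-and-invert steps underlies the rational Krylov method [9]. The elimination used in Theorem 2 is that of GCRO and of deflated linear solvers [3, 4], combined with a skew normalization as in [10].

Notation is fixed in §2, and §3 contains two small examples. The extension is proved in §4 and the converses in §5.

## 2 The framework: subspaces and correction equations

### 2.1 The residual rank

Put $Q=I-P$. The *compression* of $A$ to a subspace is its restriction followed by orthogonal projection onto that subspace. Let $H$ be the compression to $\mathcal V$, so that the Ritz pairs are the eigenpairs of $H$. Define
$$\mathcal F=QA\mathcal V,\qquad d=d(\mathcal V)=\dim\mathcal F,\qquad \mathcal N=\{v\in\mathcal V: Av\in\mathcal V\}.$$
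We call $\mathcal F$ the *residual space* and $d$ the *residual rank*. Note that $\dim(\mathcal V+A\mathcal V)=m+d$ and $\dim\mathcal N=m-d$.

A Krylov subspace has $d\le1$. Conversely, if $d=1$ and $\mathcal V$ contains no eigenvector of $A$, then $\mathcal V$ is a Krylov subspace. This is [5, Lemma 1], with a proviso that makes the Hessenberg matrix in its proof unreduced. The proviso cannot simply be omitted (§3.1), so we read "Krylov structure" in [5] as $d\le1$.

If $\mathcal U\subset\mathcal V$ is spanned by Ritz vectors, their residuals span the residual space of $\mathcal U$. That space is therefore contained in $\mathcal F$, and a restart with Ritz vectors does not increase $d$.

### 2.2 The correction equations

We call a Ritz pair *admissible* if $\theta$ is not an eigenvalue of $A$. This is also assumed in [14] and in [5, (12)], and it implies $r\neq0$. For an admissible pair put
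$$B=A-\theta I,\qquad w=B^{-1}u .$$
Equation (2) is solvable if and only if $u^*w\ne0$, and its only solution is then
$$t_{\rm JD}=w/(u^*w)-u$$
(see [11, 14]). JD stagnates if and only if $w\in\mathcal V$. In that case $(H-\theta I)w=u$, so $\theta$ is a defective eigenvalue of $H$.

Let $u\in\mathcal W\subset\mathcal V$, and let $P_{\mathcal W}$ be the orthogonal projector onto $\mathcal W$. The general correction equation of [5, (8)] is
$$(I-P_{\mathcal W})Bt=-r,\qquad t\perp u. \tag{4}$$
The choice $\mathcal W=\operatorname{span}(u)$ gives (2), and $\mathcal W=\mathcal V$ gives the "in between" equation. Since $r=Bu\perp\mathcal W$, equation (4) is equivalent to
$$B(u+t)\in\mathcal W,\qquad t\perp u. \tag{5}$$

We say that JD and JDV *agree* at a Ritz pair if the pair is admissible, (2) and (3) are uniquely solvable, and $t_{\rm JD}\in\operatorname{span}(\mathcal V,t_{\rm JDV})$. The following criterion reformulates [5, (13)].

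**LEMMA 1** *Let $(\theta,u)$ be admissible and let (2) and (3) be uniquely solvable. Then JD and JDV agree if and only if $QAPw\in\operatorname{span}(r)$, or equivalently $QAPt_{\rm JD}\in\operatorname{span}(r)$.*

*Proof.* From $QBw=0$ we get $QB(Qw)=-QAPw$. The operator $QB$ is non-singular on $\mathcal V^\perp$, so $Qw$ is a multiple of $t_{\rm JDV}$ exactly when $QAPw$ is a multiple of $r$. The second form follows from $QAu=r$. □

## 3 Two examples

### 3.1 Residual rank one

Take
$$A=\begin{pmatrix}5&0&0\\0&0&1\\0&1&1\end{pmatrix},\qquad \mathcal V=\operatorname{span}(e_1,e_2),\qquad (\theta,u)=(0,e_2).$$
Here $d=1$, and every solution of the "in between" equation lies in $\operatorname{span}(\mathcal V,t_{\rm JDV})=\mathbb C^3$. Yet $\mathcal V$ is not of the form $\operatorname{span}(v,Av)$: such a $v$ would lie in $\mathcal N=\operatorname{span}(e_1)$ and would be an eigenvector.

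### 3.2 Repairing the expansion

Take
$$A=\begin{pmatrix}0&0&0&1&0\\0&1&0&0&1\\0&0&2&1&1\\1&0&1&2&0\\0&1&1&0&2\end{pmatrix},\qquad\mathcal V=\operatorname{span}(e_1,e_2,e_3),\qquad(\theta,u)=(0,e_1).$$
Now $d=2$, $t_{\rm JD}=(0,1,1,-1,-1)^{\rm T}$ and $t_{\rm JDV}=-e_4/2$. So JD expands by $e_4+e_5$, and JDV by $e_4$.

We have $\mathcal N=\operatorname{span}(e_1+e_2-e_3)$ and $B\mathcal N=\operatorname{span}(e_2-2e_3)$. For $\mathcal W=\operatorname{span}(e_1,e_2-2e_3)$, the solution of (4) orthogonal to $\mathcal W$ is $(0,1,\frac12,-\frac34,-\frac34)^{\rm T}$, which gives the JD expansion. Its last two entries solve
$$\left[\begin{pmatrix}2&0\\0&2\end{pmatrix}-\frac16\begin{pmatrix}1&3\\3&9\end{pmatrix}\right]\begin{pmatrix}t_4\\t_5\end{pmatrix}=-\begin{pmatrix}1\\0\end{pmatrix}.$$
This is equation (3) with an extra term of rank $d-1=1$.

## 4 Equivalence without Krylov structure

In this section $(\theta,u)$ is admissible, and
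$$\mathcal W_*=\operatorname{span}(u)+B\mathcal N\subset\mathcal V .$$
This space is determined by the action of $A$ on $\mathcal V$.

### 4.1 Expanding an arbitrary subspace

**THEOREM 1** *Let $u\in\mathcal W\subset\mathcal V$ and suppose that (4) has a solution.*

(a) *The vectors $Qt$, with $t$ a solution of (4), span the space $QB^{-1}\mathcal W$. Its dimension is $\dim(\mathcal W+B\mathcal V)-m$, which equals $d$ if $\mathcal W=\mathcal V$.*

(b) *All solutions of (4) lie in $\operatorname{span}(\mathcal V,w)$ if and only if $\mathcal W\subset\mathcal W_*$. If $w\notin\mathcal V$, then $\dim\mathcal W_*=m-d+1$.*

(c) *Let $t\notin\mathcal V$ solve (4), and put $\mathcal V'=\operatorname{span}(\mathcal V,t)$. Then*
$$\mathcal V'+A\mathcal V'=\operatorname{span}(\mathcal V+A\mathcal V,\,t).$$
*Thus $d(\mathcal V')=d$ if $t\notin\mathcal V+A\mathcal V$, and $d(\mathcal V')=d-1$ otherwise. The second case requires $\dim(\mathcal V+A\mathcal V+A^2\mathcal V)<m+2d$.*

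*Proof.* (a) By (5), the vectors $y=u+t$ form the set $\{y\in B^{-1}\mathcal W:u^*y=1\}$. This is a non-empty affine hyperplane of $B^{-1}\mathcal W$ that misses the origin, so it spans $B^{-1}\mathcal W$. Moreover $Qy=Qt$, and
$$\dim QB^{-1}\mathcal W=\dim(B^{-1}\mathcal W+\mathcal V)-m=\dim(\mathcal W+B\mathcal V)-m .$$

(b) By (a), all solutions lie in $\operatorname{span}(\mathcal V,w)$ if and only if $B^{-1}\mathcal W$ does, that is, if and only if $\mathcal W\subset\operatorname{span}(u)+B\mathcal V$. Since $u\in\mathcal V$,
$$\mathcal V\cap(\operatorname{span}(u)+B\mathcal V)=\operatorname{span}(u)+(\mathcal V\cap B\mathcal V)=\mathcal W_* .$$
If $w\notin\mathcal V$, then $u\notin B\mathcal N$, which gives the dimension.

(c) We have $\mathcal V'=\operatorname{span}(\mathcal V,y)$ and $Ay=\theta y+By\in\mathcal V'$. This proves the identity and the values of $d(\mathcal V')$. The matrix $A$ induces a surjection
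$$(\mathcal V+A\mathcal V)/\mathcal V\longrightarrow(\mathcal V+A\mathcal V+A^2\mathcal V)/(\mathcal V+A\mathcal V).$$
In the second case, $y$ represents a non-zero element of its kernel, so the space on the right has dimension less than $d$. □

Take $\mathcal W=\mathcal V$, and let (3) be uniquely solvable. By (a), all solutions of (4) lie in $\operatorname{span}(\mathcal V,t_{\rm JDV})$ if and only if $d=1$. By (c), the property $d\le1$ is preserved. These are the assertions of [5, Th. 1].

### 4.2 An equivalent equation on the orthogonal complement

Let $\theta$ be an algebraically simple eigenvalue of $H$, so that $w\notin\mathcal V$. Let $G:\mathcal V\to\mathcal V$ be the group inverse of $H-\theta I$: it annihilates $u$ and inverts $H-\theta I$ on the range of $H-\theta I$. For $a\in\mathcal V$ with $a^*u=1$, put
$$Z=(I-ua^*)GP,\qquad L=QAZ,$$
and consider the equation
$$(Q-L)Bt=-r,\qquad t\perp\mathcal V. \tag{6}$$
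Forming $L$ needs no products with $A$ beyond those of the Rayleigh-Ritz procedure.

**THEOREM 2** *Let $\theta$ be a simple eigenvalue of $H$.*

(a) *Equation (6) is solvable if and only if $a^*w\ne0$. Its only solution is then $Qw/(a^*w)$, which gives the expansion $\operatorname{span}(\mathcal V,w)$ of JD.*

(b) *Let $t\perp\mathcal V$ have residual $e=(Q-L)Bt+r$, and suppose that $\gamma=1-u^*ZBt\ne0$. Then there is a $t'\perp u$ with $\operatorname{span}(\mathcal V,t')=\operatorname{span}(\mathcal V,t)$ whose residual in (2) is $e/\gamma$. For $a=u$ we have $\gamma=1$.*

(c) *If $a\perp\mathcal N$, then $\operatorname{rank}L=d-1$. If (3) is uniquely solvable, such an $a$ can be chosen with $a^*w\neq0$.*

(d) *Let $\hat L$ be a fixed matrix. Suppose that, for all $\tilde A$ near $A$ with $\tilde AP=AP$, the equation $(Q-\hat L)(\tilde A-\theta I)t=-r$ is solved by a multiple of $Q(\tilde A-\theta I)^{-1}u$. Then $\operatorname{rank}\hat L\ge d-1$.*

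*Proof.* For $t\perp\mathcal V$ put $z=ZBt\in\mathcal V$. Then $a^*z=0$ and $QBz=LBt$. Furthermore, $PBz=(H-\theta I)GPBt$ differs from $PBt$ by a multiple of $u$. Hence
$$B(t-z)-(Q-L)Bt\in\operatorname{span}(u). \tag{7}$$

(a) If $t$ solves (6), then (7) gives $u+t-z=\alpha w$ for some $\alpha$. Applying $a^*$ gives $\alpha\,a^*w=1$, and applying $Q$ gives $t=\alpha Qw$. Conversely, let $a^*w\ne0$. A solution of the homogeneous equation satisfies $t-z=\alpha w$ with $\alpha\,a^*w=0$, so $t=0$. Thus $(Q-L)B$ is a non-singular operator on $\mathcal V^\perp$.

(b) Take $t'=(u+t-z)/\gamma-u$. Then $t'\perp u$, and (7) gives
$$(I-uu^*)Bt'+r=(I-uu^*)B(u+t-z)/\gamma=e/\gamma .$$
If $a=u$, then $u^*z=0$.

(c) The range of $Z$ is $\mathcal V\cap a^\perp$. If $a\perp\mathcal N$, this range contains the kernel $\mathcal N$ of $QA|_{\mathcal V}$. Therefore $\operatorname{rank}L=(m-1)-(m-d)=d-1$.

Let (3) be uniquely solvable. Since $Qw\ne0$, we have $QAPw=-QB(Qw)\neq0$, so $Pw\notin\mathcal N$. Also $u\notin\mathcal N$. Hence neither $a^*w$ nor $a^*u$ vanishes identically for $a\in\mathcal V\cap\mathcal N^\perp$. Choose an $a$ for which both are non-zero, and scale it.

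(d) Put $q=Qw$. For small $v\in\mathcal V$ let $\tilde A=A-Bv\,q^*/(q^*q)$. Then $\tilde AP=AP$ and $(\tilde A-\theta I)(w+v)=u$, so $Q(\tilde A-\theta I)^{-1}u=q$. Since $r\ne0$, the hypothesis gives
$$(Q-\hat L)(Bq-Bv)\in\operatorname{span}(r).$$
Subtracting the case $v=0$ and using linearity, we find $(Q-\hat L)Bv\in\operatorname{span}(r)$ for all $v\in\mathcal V$. Thus $\mathcal F=QB\mathcal V\subset\operatorname{range}(\hat L)+\operatorname{span}(r)$. □

For $d=1$, part (c) gives $L=0$, and (6) is the JDV equation. In the Hermitian definite case the modification can be made without loss of symmetry, and with conditioning no worse than that of (2).

**COROLLARY 1** *Let $A$ be Hermitian, and let the operator of (2) on $u^\perp$ have its spectrum in $[\alpha,\beta]$ with $\alpha>0$. Let the $d-1$ columns of $Y$ form a basis of $\mathcal V\cap\mathcal W_*^\perp$, and put*
$$S=QBQ-QAY(Y^*BY)^{-1}Y^*AQ .$$
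*Then $S$ is Hermitian with spectrum in $[\alpha,\beta]$ on $\mathcal V^\perp$, and the solution $t\perp\mathcal V$ of $St=-r$ gives the JD expansion.*

*Proof.* Since $H$ is Hermitian, $w\notin\mathcal V$, so $Y$ has $d-1$ columns. They are orthogonal to $u$, so $Y^*BY$ is positive definite. For $t\perp\mathcal V$ put $y=-Y(Y^*BY)^{-1}Y^*At$. Then
$$\alpha\|t\|^2\le(t+y)^*B(t+y)=t^*St\le t^*Bt\le\beta\|t\|^2 .$$
If $St=-r$, then $B(u+t+y)$ is annihilated by $Q$ and by $Y^*$, so it lies in $\mathcal W_*$. By Theorem 1(b), the non-zero vector $t$ is a multiple of $Qw$. □

### 4.3 Starting with several vectors

**COROLLARY 2** *Let exact JD be started with any $k$-dimensional subspace, and allow restarts with Ritz vectors. Suppose that in each step the selected pair is admissible, its Ritz value is simple, and (2) and (3) are uniquely solvable. Then every search subspace has residual rank at most $k$, and the same subspaces are produced by equations (6) with $\operatorname{rank}L\le k-1$.*

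*Proof.* Initially $d\le k$. By Theorem 1(c) and §2.1, $d$ never increases. Apply Theorem 2(a) and (c). □

For $k=1$ this is the equivalence of exact JD and exact JDV. Theorem 2(b) adds a statement about inexact solves. If the selected pairs are admissible with simple Ritz values, then a process that solves (6) approximately with $a=u$ is an inexact JD process with the same inner residuals.

## 5 The converse

A *null set* in a manifold is a set of Lebesgue measure zero in every chart. The zero set of a non-zero real-analytic function on a connected manifold is null.

We identify subspaces with their orthogonal projectors, and we use the following facts about semi-algebraic sets [1, Ch. 2 and §9.3].

- A set defined by real polynomial equations, inequalities and quantifiers is semi-algebraic.
- An infinite semi-algebraic set contains a non-constant smooth arc.
- A semi-algebraic map does not increase dimension, and it preserves dimension if its fibres are finite.
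- A semi-algebraic subset of a semi-algebraic manifold is null if and only if it has lower dimension.

### 5.1 A single step

**THEOREM 3** *Let $A$ be any complex matrix of order $n$, and let $2\le m\le n-2$.*

(a) *If the minimal polynomial of $A$ has degree at most two, then JD and JDV agree at every admissible Ritz pair for which (2) and (3) are uniquely solvable.*

(b) *Otherwise, the $m$-dimensional subspaces of $\mathbb C^n$ that have a Ritz pair at which JD and JDV agree form a null set.*

*Proof.* (a) Here $B^{-1}$ is a combination of $I$ and $B$. So $w\in\operatorname{span}(u,r)$ and $Pw\in\operatorname{span}(u)$. Lemma 1 applies.

(b) Let $u$ be a unit vector that is not an eigenvector. It determines $\theta=u^*Au$, $r$, and $\mathcal H=\{u,r\}^\perp$. The subspaces with Ritz vector $u$ are the spaces $\mathcal V=\operatorname{span}(u)\oplus\mathcal Z$, with $\mathcal Z\subset\mathcal H$ of dimension $m-1$. The pairs $(\operatorname{span}(u),\mathcal Z)$ form a manifold of real dimension
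$$2(n-1)+2(m-1)(n-m-1)=2m(n-m).$$
This is also the dimension of the manifold of all $\mathcal V$, so the smooth map from pairs to subspaces sends null sets to null sets. By Fubini's theorem, it suffices to show that for almost every $u$ agreement occurs only for a null set of $\mathcal Z$. We may assume that $(\theta,u)$ is admissible.

Let $A_1$ be the compression of $A$ to $\mathcal H$, and let $w_1$ be the projection of $w$ onto $\mathcal H$. By Lemma 1, agreement implies
$$(I-P_{\mathcal Z})A_1P_{\mathcal Z}w_1=0. \tag{8}$$

Suppose that $w_1\ne0$ and that $A_1$ is not scalar. For $z\in\mathcal H$ consider
$$f(z)=z^*\big[(w_1^*A_1z)z-(w_1^*z)A_1z\big].$$
If this polynomial in $z$ and $\bar z$ vanished identically, so would the bracket. Every $z$ with $w_1^*z\ne0$ would then be an eigenvector of $A_1$, and $A_1$ would be scalar. Hence there is a unit vector $z$ with $f(z)\neq0$ and $w_1^*z\ne0$.

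Put $p=(I-zz^*)w_1$, so that $p^*A_1z=f(z)\ne0$. Since $1\le m-1\le n-3$, we can choose $\mathcal Z\subset\mathcal H\cap p^\perp$ containing $z$. Then $P_{\mathcal Z}w_1$ is a non-zero multiple of $z$, while $A_1z\notin\mathcal Z$. So (8) fails for this $\mathcal Z$, and by analyticity it fails for almost every $\mathcal Z$.

It remains to verify the two suppositions for almost every $u$. The vectors $u,Au,A^2u$ are independent outside a proper complex algebraic set, whose complement is connected and of full measure. For such $u$ we have $w_1\ne0$, because $w\in\operatorname{span}(u,r)$ would give $u\in\operatorname{span}(Bu,B^2u)$. Let $\mathcal K=\operatorname{span}(u,Au,A^2u)$, and let $q$ be a unit vector in $\mathcal K\cap\mathcal H$.

If the minimal polynomial has degree at least four, then $Aq\notin\mathcal K$ for almost every $u$. So $A_1q\notin\operatorname{span}(q)$, and $A_1$ is not scalar.

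If the degree is three, then $\mathcal K$ is invariant under $A$, and $\mathcal K^\perp\subset\mathcal H$ contains an eigenvector of $A^*$. Therefore $A_1$ can be scalar only if $q^*Aq$ is an eigenvalue of $A$. The number $q^*Aq$ depends real-analytically on $u$, so it suffices to show that it is not constant.

Fix $\mathcal K$ and put $A_0=A|_{\mathcal K}$. Let $\hat q\in\mathcal K$ be any unit cyclic vector of $A_0^*$, and choose a unit vector $\hat u\in\mathcal K$ orthogonal to $\hat q$ and $A_0^*\hat q$. Then $\hat q^*\hat u=\hat q^*A\hat u=0\ne\hat q^*A^2\hat u$. Hence $\hat u,A\hat u,A^2\hat u$ are independent, and $\hat q$ is the vector $q$ belonging to $\hat u$. Such vectors $\hat q$ are dense in the unit sphere of $\mathcal K$, and $A_0$ is not scalar. So $\hat q^*A\hat q$ is not constant. □

### 5.2 Reversing a step

In this subsection $A$ is Hermitian. Consider an exact JD or JDV step from $\mathcal V$ to $\mathcal V'=\operatorname{span}(\mathcal V,t)$. We assume that the Ritz pair is admissible, that the equation used is uniquely solvable, and that $t\notin\mathcal V+A\mathcal V$. Primes refer to $\mathcal V'$. Theorem 1(c) gives $\dim\mathcal N'=\dim\mathcal N+1$, and therefore
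$$\mathcal N'=\mathcal N\oplus\operatorname{span}(u+t),\qquad B\mathcal N'\subset\mathcal V. \tag{9}$$
Let the columns of $N$ form a basis of $\mathcal N'$. The matrix functions
$$\Phi(\theta)=N^*(A-\theta I)^3N,\qquad\Psi(\theta,\nu)=N^*(H'-\theta I)^2(H'-\nu I)^{-1}N$$
are defined in terms of $\mathcal V'$ alone.

We call such a JD step *regular* if $\dim\ker\Phi(\theta)\le1$. We call such a JDV step *regular* if $\nu=t^*At/t^*t$ differs from $\theta$ and from the eigenvalues of $H'$, and $\dim\ker\Psi(\theta,\nu)\le1$.

**LEMMA 2** *A given subspace $\mathcal V'$ arises by a regular step from only finitely many subspaces $\mathcal V$.*

*Proof.* For a JD step write $w=Nc$. By (9), $\Phi(\theta)c=(BN)^*r=0$. The polynomial $\det\Phi$ has leading coefficient $\det(-N^*N)\neq0$, so there are finitely many possible $\theta$. By regularity, each of them determines $w$, and hence $r=B^2w$, up to a factor. Since $r^*w=u^*u=1$, we recover $\mathcal V$ as $\mathcal V'\cap r^\perp$.

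For a JDV step put $\mu=\nu-\theta\ne0$. Equation (3) gives $t^*r=-\mu\|t\|^2$. Projecting $r$ onto $\mathcal V'$, we obtain
$$(H'-\theta I)u=-\mu t,\qquad(H'-\nu I)u=-\mu(u+t)=Nc \tag{10}$$
for some $c\ne0$. By (9), $\Psi(\theta,\nu)c=-\mu(BN)^*t=0$. So the real pair $(\theta,\nu)$ determines $c$, $u$ and $t$ up to a factor, and with them $\mathcal V=\mathcal V'\cap t^\perp$.

Suppose that infinitely many pairs occur. They form a semi-algebraic set, which then contains a non-constant smooth arc. Along this arc $\Psi$ is Hermitian with kernel $\operatorname{span}(c)$, so its adjugate is a non-zero multiple of $cc^*$. Differentiating $\det\Psi=0$ and using (10) gives
$$0=c^*\dot\Psi c=-2\dot\theta\,u^*(H'-\nu I)(H'-\theta I)u+\dot\nu\,u^*(H'-\theta I)^2u=\mu^2\|t\|^2(\dot\nu-2\dot\theta).$$
Thus $\nu=2\theta+\kappa$ on the arc for a constant $\kappa$, and $\theta$ is not constant. The rational function $\det\Psi(\theta,2\theta+\kappa)$ therefore vanishes identically. This is impossible, because $\theta^{-1}\Psi(\theta,2\theta+\kappa)\to-\frac12N^*N$ as $\theta\to\infty$. □

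### 5.3 Whole runs, with restarts

Let $2\le k\le n/2$. A *$k$-process* starts with a $k$-dimensional subspace and performs, in any order,

- exact JD steps or exact JDV steps, each with any Ritz pair of the current subspace;
- restarts with any set of Ritz vectors.

The dimension must stay between $k$ and $n-k$. The number of steps and restarts is not limited.

**THEOREM 4** *Let $A$ be Hermitian with simple eigenvalues. For almost every $k$-dimensional starting subspace, every subspace $\mathcal V$ reached by a $k$-process has the following properties.*

(a) *Its residual rank is $k$. In particular, it is not a Krylov subspace.*

(b) *Each of its Ritz pairs is admissible, (2) and (3) are uniquely solvable, and $t_{\rm JD}\notin\operatorname{span}(\mathcal V,t_{\rm JDV})$.*

*If $A$ is real, this also holds for almost every real starting subspace. For complex starting subspaces, the conclusion also holds for almost every $A\in\mathbb C^{n\times n}$.*

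*Proof.* In Steps 1–3, $A$ is Hermitian, and the field is either real or complex. Let $\mathbb G$ be the manifold of $k$-dimensional subspaces.

We follow a process through its residual spaces. For $\mathcal F\in\mathbb G$ let $A_{\mathcal F}$ be the compression of $A$ to $\mathcal F^\perp$. A subspace $\mathcal V\perp\mathcal F$ satisfies $A\mathcal V\subset\mathcal V+\mathcal F$ if and only if it is invariant under $A_{\mathcal F}$. (Such subspaces are controlled invariant in the sense of control theory [13].)

Suppose that $A_{\mathcal F}$ has simple eigenvalues $\theta_1,\dots,\theta_{n-k}$, with unit eigenvectors $u_i$ and residuals $r_i=Au_i-\theta_iu_i\in\mathcal F$. A *label* is a pair $(J,s)$ with $s\in J\subset\{1,\dots,n-k\}$ and $m=|J|\ge k$. It selects the subspace $\mathcal V=\operatorname{span}(u_i:i\in J)$ and the Ritz pair $(\theta,u)=(\theta_s,u_s)$. Below, $j\notin J$ always means $j\in\{1,\dots,n-k\}\setminus J$.

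Call $\mathcal F$ *good* if $A_{\mathcal F}$ has simple eigenvalues and the following holds for every label.

**(G1)** The $r_i$ with $i\in J$ span $\mathcal F$. The matrix $B$ and the operators of (2) and (3) are non-singular, and $QAPt_{\rm JD}\notin\operatorname{span}(r)$.

**(G2)** If $m<n-k$, then for both $t=t_{\rm JD}$ and $t=t_{\rm JDV}$ we have $t\notin\mathcal V+\mathcal F$.

**(G3)** If $m<n-k$, then both steps are regular, and for both the compressions of $A$ to $\mathcal V'$ and to $(\mathcal V'+\mathcal F)^\perp$ have no common eigenvalue.

The good spaces form an open semi-algebraic set. By Lemma 1, a subspace whose residual space is good satisfies (a) and (b).

*Step 1: a good space exists.* Let $\lambda_1<\dots<\lambda_n$ be the eigenvalues of $A$, with orthonormal eigenvectors $x_i$. Put $\mathcal F_0=\operatorname{span}(x_{n-k+1},\dots,x_n)$ and $\Lambda=A|_{\mathcal F_0}$. Given $\rho_1,\dots,\rho_{n-k}\in\mathcal F_0$ and a small $\varepsilon>0$, let $\mathcal F^\perp$ be spanned by the vectors
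$$y_i=x_i+\varepsilon(\Lambda-\lambda_iI)^{-1}\rho_i,\qquad i\le n-k .$$
Then $Ay_i=\lambda_iy_i+\varepsilon\rho_i$, $y_j^*y_i=\delta_{ij}+O(\varepsilon^2)$ and $y_j^*Ay_i=\lambda_i\delta_{ij}+O(\varepsilon^2)$. Perturbation theory for simple eigenvalues gives
$$u_i=y_i+O(\varepsilon^2),\qquad r_i=\varepsilon\rho_i+O(\varepsilon^2),\qquad\theta_i=\lambda_i+\varepsilon^2\rho_i^*(\Lambda-\lambda_iI)^{-1}\rho_i+O(\varepsilon^4).$$

For a label $(J,s)$ define
$$\varphi=(\Lambda-\lambda_sI)^{-1}\rho_s,\qquad\eta_j=\frac{\rho_j^*\varphi}{\lambda_j-\lambda_s}\quad(j\ne s),\qquad h(\zeta)=\sum_{j\notin J}\frac{|\eta_j|^2}{\lambda_j-\zeta}.$$
We choose the $\rho_i$ so that the following holds for every label.

(i) The $\rho_i$ with $i\in J$ span $\mathcal F_0$, and the form $\sum_{i\in J}(\lambda_i-\lambda_s)^3|\xi_i|^2$ is non-degenerate on $\{\xi:\sum_{i\in J}\xi_i\rho_i=0\}$.

(ii) The vectors $\rho_s$ and $\sum_{j\in J\setminus\{s\}}\eta_j\rho_j$ are independent.

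(iii) If $m<n-k$, then $\eta_j\ne0$ for $j\notin J$, and $h(\lambda_i)\ne0$ for $i\in J$.

Each requirement says that a polynomial in the real coordinates of the $\rho_i$ is non-zero. For (i) this is the determinant of the diagonal form bordered by the $\rho_i$, and for (ii) it is a Gram determinant. None of these polynomials vanishes identically:

- For (i), let $k$ of the $\rho_i$ with $i\in J$, including $\rho_s$, form a basis, and let the others be zero.
- For (ii), take $\rho_s\ne0$ and just one further non-zero $\rho_j$, with $j\in J$, neither parallel to $\rho_s$ nor orthogonal to $\varphi$. This uses $k\ge2$.
- For each inequality in (iii), make just one suitable $\eta_j$ with $j\notin J$ non-zero.

So all requirements can be met at once. We show that $\mathcal F$ is then good for small $\varepsilon$.

Since $\Lambda-\lambda_sI$ is positive definite and $\rho_s\neq0$, the value $\theta$ lies slightly above $\lambda_s$, and $B$ is non-singular. The operators of (2) and (3) tend to restrictions of $A-\lambda_sI$ to invariant subspaces orthogonal to $x_s$. They are therefore non-singular, and both corrections satisfy $t=-\varepsilon\varphi+O(\varepsilon^2)$.

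We have $u_j^*(Bt+r)=0$ for $j\ne s$ in the case of JD, and for $j\notin J$ in the case of JDV. For these $j$,
$$u_j^*t=-\frac{r_j^*t}{\theta_j-\theta}=\varepsilon^2\eta_j+O(\varepsilon^3). \tag{11}$$
In particular,
$$QAPt_{\rm JD}=\varepsilon^3\sum_{j\in J\setminus\{s\}}\eta_j\rho_j+O(\varepsilon^4).$$
Thus (G1) follows from (i) and (ii). Since $(\mathcal V+\mathcal F)^\perp=\operatorname{span}(u_j:j\notin J)$, (G2) follows from (11) and (iii).

Now let $m<n-k$. The eigenvalues of $H'$ tend to the $\lambda_i$ with $i\in J$ and to $\nu_0=\varphi^*\Lambda\varphi/\varphi^*\varphi\ge\lambda_{n-k+1}$. By (11), the compression to $(\mathcal V'+\mathcal F)^\perp$ tends to the compression of $\operatorname{diag}(\lambda_j)_{j\notin J}$ to the orthogonal complement of $(\eta_j)_{j\notin J}$. The eigenvalues of this limit are the zeros of $h$. They are at most $\lambda_{n-k}$, and by (iii) they differ from the $\lambda_i$ with $i\in J$. So the two spectra in (G3) are disjoint.

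For the JD step, $\Phi(\theta)$ represents the form $v^*B^3v$ on $\mathcal N'$. The hyperplane $\mathcal N\subset\mathcal N'$ consists of the vectors $v=\sum_{i\in J}\xi_iu_i$ with $\sum_{i\in J}\xi_ir_i=0$. On it the form equals $\sum_{i\in J}(\theta_i-\theta)^3|\xi_i|^2$, which is non-degenerate by (i) and continuity. Hence $\dim\ker\Phi(\theta)\le1$.

For the JDV step, $\nu\to\nu_0$, so $D=\nu I-H$ is positive definite and $\nu\ne\theta$. With respect to $\mathcal V'=\mathcal V\oplus\operatorname{span}(t)$,
$$H'-\nu I=\begin{pmatrix}-D&b\\b^*&0\end{pmatrix},$$
where $b\ne0$ because $t^*Au=t^*r=-(\nu-\theta)\|t\|^2$. This matrix is invertible, and the leading block of its inverse is
$$-D^{-1}+\frac{D^{-1}bb^*D^{-1}}{b^*D^{-1}b}.$$
By the Cauchy-Schwarz inequality, this block is negative semi-definite with kernel $\operatorname{span}(b)$. By (9), $\Psi(\theta,\nu)$ represents its restriction to $B\mathcal N'\subset\mathcal V$, so $\dim\ker\Psi(\theta,\nu)\le1$. This proves (G3).

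*Step 2: almost every space is good.* Outside a null set, $\mathcal F^\perp$ is the graph of a linear map $X:\mathcal F_0^\perp\to\mathcal F_0$. Let $X_*$ describe the good space of Step 1, and consider a line $X_*+\tau X_1$, $\tau\in\mathbb R$.

In an analytic orthonormal basis of $\mathcal F^\perp$, the compression $A_{\mathcal F}$ is a Hermitian matrix that is real-analytic in $\tau$. By Rellich's theorem [8, Ch. II, §6], its eigenvalues and an orthonormal system of eigenvectors can be chosen real-analytic on $\mathbb R$. All other vectors and bases in (G1)–(G3) are obtained from these by conjugation and rational operations, with pivots that are non-zero at $\tau=0$.

Goodness is then implied by the non-vanishing of finitely many pivots, minors and resultants. These are quotients of real-analytic functions of $\tau$, defined and non-zero at $\tau=0$. So the values of $\tau$ that are not good form a discrete set. Integration in polar coordinates about $X_*$ shows that the semi-algebraic set $\mathcal B_0$ of spaces that are not good is null.

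*Step 3: almost every start meets only good spaces.* Let the current residual space $\mathcal F$ be good. By (G1), a restart with at least $k$ Ritz vectors leaves it unchanged. By (G2) and Theorem 1(c), a step replaces it by
$$\mathcal F'=(\mathcal V'+\mathcal F)\cap\mathcal V'^\perp\in\mathbb G,$$
which we call a *successor* of $\mathcal F$.

Any $\mathcal F'\in\mathbb G$ is a successor of only finitely many good spaces. Indeed, $A_{\mathcal F'}$ is the direct sum of the two compressions in (G3). So $\mathcal V'$ is a sum of full eigenspaces of $A_{\mathcal F'}$, which leaves finitely many choices. For each choice, Lemma 2 leaves finitely many $\mathcal V$, and $\mathcal V$ determines $\mathcal F$.

Let $\mathcal B_{j+1}$ be the set of good spaces with a successor in $\mathcal B_j$. The successor relation is semi-algebraic, and its projection onto the second member has finite fibres. By induction, each $\mathcal B_j$ is semi-algebraic and
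$$\dim\mathcal B_{j+1}\le\dim\mathcal B_j<\dim\mathbb G .$$

Consider the starting subspaces $\mathcal V\in\mathbb G$ that have residual rank $k$ and for which $A_{\mathcal F}$ has simple eigenvalues. These conditions amount to the non-vanishing of rational functions, and Step 1 shows that they can be met. So they hold almost everywhere. On this set the map $\mathcal V\mapsto\mathcal F$ is semi-algebraic with finite fibres. Hence $\mathcal F\notin\bigcup_j\mathcal B_j$ for almost every start. Every $k$-process from such a start meets only good residual spaces. This proves the theorem for Hermitian $A$.

*Step 4: almost every complex matrix.* Let $\mathcal M$ be the set of tuples $(A,\mathcal F,\theta_1,\dots,\theta_{n-k})$, where $A$ is any complex matrix and the $\theta_i$ are the eigenvalues of $A_{\mathcal F}$, assumed distinct. This real-analytic manifold is a finite covering of an open set of full measure in $\mathbb C^{n\times n}\times\mathbb G$.

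It is connected. To see this, use a unitary basis adapted to $\mathcal F$. One diagonal block of $A$ is then $T\operatorname{diag}(\theta_i)T^{-1}$, and the other blocks are free. The unitary matrices, the invertible complex matrices $T$, and the tuples of distinct complex numbers all form connected sets.

Fix a label and a type of step. In rational charts, the quantities in (G1) and (G2), formed with unnormalized eigenvectors, are rational functions of the real coordinates of the tuple. So is the successor $\mathcal F'$. So is the Jacobian determinant of $\mathcal F\mapsto\mathcal F'$ at fixed $A$, since the derivatives of simple eigenvalues are rational in these coordinates.

Take a Hermitian $A$ with simple eigenvalues and a good $\mathcal F$. Conditions (G1) and (G2) hold nearby, and by Step 3 the map $\mathcal F\mapsto\mathcal F'$ has finite fibres there. By the constant rank theorem, its Jacobian does not vanish identically.

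Since $\mathcal M$ is connected, there is a closed null semi-algebraic set outside which, for all labels and both types of step, (G1) and (G2) hold and $(A,\mathcal F)\mapsto(A,\mathcal F')$ is a local diffeomorphism. Preimages of null sets under local diffeomorphisms are null. We can therefore repeat the construction of the sets $\mathcal B_j$ in $\mathbb C^{n\times n}\times\mathbb G$. For $\mathcal B_0$ take the image of the exceptional set, together with the pairs for which $A_{\mathcal F}$ has a multiple eigenvalue. All $\mathcal B_j$ are null and semi-algebraic.

As in Step 3, the map $(A,\mathcal V)\mapsto(A,\mathcal F)$ has finite fibres on a semi-algebraic set of full measure. So (a) and (b) hold for almost every pair of a matrix and a starting subspace. Fubini's theorem completes the proof. □

Exceptional starts do exist. Let $\mathcal X$ be an invariant subspace of a Hermitian matrix, and start with one vector in $\mathcal X$ and $k-1$ vectors in $\mathcal X^\perp$. As long as Ritz vectors in $\mathcal X$ are selected and the equations are uniquely solvable, both methods behave as after a start with one vector.

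## 6 Conclusions

The equivalence of JD and JDV on Krylov subspaces is the case $d=1$ of a statement about all search subspaces. For an admissible Ritz pair without stagnation, the directions that can be projected out without creating new expansions form the space $\mathcal W_*$, of codimension $d-1$ in $\mathcal V$. If the Ritz value is simple and (3) is uniquely solvable, the JD expansion can still be computed on $\mathcal V^\perp$. This takes a modification of the projector of rank $d-1$, and no smaller rank suffices if only the action of $A$ on $\mathcal V$ is used.

Without the modification, agreement is exceptional. Under the hypotheses of Theorem 4, neither exact steps nor restarts that keep at least $k$ Ritz vectors bring the Krylov structure back. All results concern exact arithmetic. We have not tested whether equation (6) saves computing time in practice.
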